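\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\oh}{\overline{h}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Stability conditions for linear systems under aperiodic sampling: an elementary proof in the model- and data-based case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wildhagen, Berberich, Hirche and Allg\"ower gave two linear matrix inequalities that certify stability of a discrete-time linear system under state feedback with varying, bounded sampling intervals. One uses a model. The other uses noisy data and requires a quadratic noise bound and an invertible data matrix. Their derivation relies on a stability theorem for integral quadratic constraints, the full-block S-procedure and the dualization lemma. In this paper, we give a short, self-contained proof of both criteria. First, we sum the matrix inequality over one sampling interval, where the passivity term telescopes. Second, we determine the sign of the data term by expanding one square. Under the same inequalities, the argument yields exponential stability, uniformly over the sampling patterns and the models consistent with the data. A scalar example with an explicit certificate illustrates the method.
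\end{abstract}

\section{Introduction}\label{sec:intro}

When a control loop is closed over a network, lost packets and scheduling decisions make the time between updates vary. Often, nothing is known about this time except an upper bound, and stability must be certified for every sampling pattern that respects the bound (see \cite{hetel} for a survey).

The input/output approach to this problem treats the sampling error as the output of an uncertain operator. It was developed in continuous time in \cite{mirkin,fujioka} and carried over to discrete time and noisy data in \cite{companion}. Wildhagen, Berberich, Hirche and Allg\"ower \cite{source} sharpened the discrete-time analysis by finding the exact gain of the operator and adding a passivity property. Their main results are two linear matrix inequalities (LMIs) for stability, one model-based \cite[Theorem 1]{source} and one data-driven \cite[Theorem 2]{source}.

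The proof in \cite{source} has several layers. Passivity is obtained from two completions of squares, and the gain from a reduction in \cite{companion} followed by lifting. The resulting integral quadratic constraint (IQC) is passed to the stability theorem \cite[Corollary 11]{schererIQC}. The data-driven case further uses a parametrization of the consistent models \cite{waarde}, the full-block S-procedure \cite{schererLPV} and the dualization lemma \cite[Lemma 4.9]{weiland}. The gain-only criterion of \cite{companion} rests on the same results. An alternative proof of the dualization step appears in \cite[Lemma 3]{dissip} and is based on inertia. We are not aware of a shorter published route to the criteria of \cite{source}.

In this paper, we prove both criteria, with the LMIs unchanged, from two lemmas of a few lines each. The first concerns finitely many vectors in one sampling interval, and shows that passivity is a telescoping identity. The second replaces dualization by one orthogonality relation. Beyond these, we use only basic matrix algebra. In the data-driven case, we keep the noise bound and the invertibility assumption of \cite{source}, but need neither its eigenvalue count nor its rank condition on the noise input matrix.

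The ingredients have well-known ancestors. Summing a dissipation inequality goes back to \cite{willems} and also underlies \cite{schererIQC}. Requiring decrease only from one sample to the next is the idea behind looped functionals \cite{seuret,wang}. Lyapunov terms that are quadratic in the sampling error occur in \cite{nagh}, and gain bounds of Wirtinger type are used in \cite{liu,seuretfridman}. The matrix norm in our first lemma is the one computed in \cite{source}. Our second lemma is a special case of one direction of the dualization lemma, and reflects a classical fact on indefinite inner products: the orthogonal complement of a maximal nonnegative subspace is nonpositive \cite{bognar}. Our contribution is the short direct argument.

Section \ref{sec:setup} fixes the setup, and Section \ref{sec:interval} studies a single sampling interval. The stability criteria are proved in Section \ref{sec:stab} and applied to an example in Section \ref{sec:ex}. The Appendix contains the proofs of the two lemmas.

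\emph{Notation:} The set of integers from $a$ to $b$ is $\N_{[a,b]}$, and $(v,w)$ is the column vector obtained by stacking $v$ and $w$. The symbols $\succ$, $\succeq$, $\prec$, $\preceq$ refer to definiteness of symmetric matrices. For $W\succeq0$, we put $|v|_W^2\coloneqq v^\top Wv$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

\section{Setup and Problem Statement}\label{sec:setup}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $K\in\R^{m\times n}$ and an integer $\oh\ge1$ be given. A sequence of integers $0=t_0<t_1<\dots$ is called \emph{admissible} if $t_{k+1}-t_k\le\oh$ for all $k$. The closed loop under consideration is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+BKx(t_k),\quad t\in\N_{[t_k,t_{k+1}-1]},
\end{equation}
with $x(0)=x_0$. We seek $\cS\succ0$ and $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq:decay}
|x(T)|_\cS^2\le(1-\varepsilon)^{T/\oh}\,|x_0|_\cS^2,\quad T\ge0,
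\end{equation}
for all $x_0$ and all admissible sequences. This estimate implies global asymptotic stability of the origin. We treat first the case where $A$ and $B$ are known, and then the case where they are constrained only by noisy data.

\section{Analysis on One Sampling Interval}\label{sec:interval}

\subsection{Main Idea}\label{sec:idea}

For $t\in\N_{[t_k,t_{k+1}-1]}$, the \emph{delay operator} of \cite{source} is defined by $(\Delta y)(t)\coloneqq\sum_{i=t_k}^{t-1}y(i)$. The theorems in \cite{source} are stated for the interconnection
\begin{equation}\label{eq:lft}
\begin{aligned}
x(t+1)&=w(t), & w&=\begin{bmatrix}A&B\end{bmatrix}z,\\
z&=(x,K(x+e)), & y&=x-w,\quad e=\Delta y,
\end{aligned}
\end{equation}
with $w$ and $z$ eliminated in the model-based case. Since $y(t)=x(t)-x(t+1)$, we have $e(t)=x(t_k)-x(t)$. Hence, \eqref{eq:lft} and \eqref{eq:sys} have the same state trajectories.

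Within a sampling interval, $e$ starts at zero and has increments $y$. To exploit this, let $L\in\R^{\oh\times\oh}$ have ones strictly below the diagonal and zeros elsewhere. Indexing rows and columns from zero, $E_{\oh}\coloneqq LL^\top$ has the entries $\min\{i,j\}$ and is the matrix of the same name in \cite{source}. Put
\[
\lambda\coloneqq\lambda_{\max}(E_{\oh})=\|L\|_2^2,\qquad
\Pi\coloneqq\begin{bmatrix}\lambda\cX+\cY&\cY\\ \cY&-\cX\end{bmatrix}
\]
for $\cX,\cY\succeq0$. The quadratic form of the multiplier $\Pi$, evaluated at $(y,e)$, can be written as
\begin{equation}\label{eq:q}
q(y,e)=\lambda|y|_\cX^2-|e|_\cX^2+|e+y|_\cY^2-|e|_\cY^2 .
\end{equation}
Here, $e+y$ is the next value of the error before any reset, so the last two terms telescope.

\subsection{The Interval Inequality}

\begin{lemma}\label{lem:interval}
Let $\cX,\cY\succeq0$, $h\in\N_{[1,\oh]}$ and $y_0,\dots,y_{h-1}\in\R^n$. With $e_j\coloneqq\sum_{i=0}^{j-1}y_i$, it holds that
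\[
\sum_{j=0}^{h-1}q(y_j,e_j)\ge|e_h|_\cY^2\ge0 .
\]
\end{lemma}
\noindent Appendix \ref{app:interval} gives the proof.

The stability proofs use Lemma \ref{lem:interval} directly. For completeness, we note that it also contains the operator properties \cite[Lemmas 1 and 2, Corollary 1]{source}.

\begin{corollary}\label{cor:operator}
For every admissible sequence, all $\cX,\cY\succeq0$ and every signal $y$, we have $\sum_{t=0}^Tq(y(t),(\Delta y)(t))\ge0$ for all $T\ge0$. In particular, $\Delta$ is input-feedforward passive, in the sense that
\[
\sum_{t=0}^T\Big(y(t)^\top\cY(\Delta y)(t)+\tfrac12|y(t)|_\cY^2\Big)\ge0,
\]
and its $\ell_2$ gain is at most $\sqrt\lambda$. The gain equals $\sqrt\lambda$ if some sampling interval has length $\oh$.
\end{corollary}
\begin{proof}
Split $\N_{[0,T]}$ at the sampling instants and apply Lemma \ref{lem:interval} to each piece. The two special cases are $\cX=0$ and $(\cX,\cY)=(I,0)$. If $t_{k+1}-t_k=\oh$, choose unit vectors $\xi\in\R^n$ and $g\in\R^{\oh}$ with $\|Lg\|_2^2=\lambda$. The signal with $y(t_k+j)=g_j\xi$ on this interval and $y=0$ elsewhere attains the gain.
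\end{proof}

\begin{remark}
The improvement over the squared gain bound $\oh(\oh-1)/2$ of \cite{companion} is also immediate. That number is the trace of $E_{\oh}\succeq0$, which has rank $\oh-1$. It therefore strictly exceeds $\lambda$ for $\oh\ge3$.
\end{remark}

\begin{remark}
Although we do not need it, $\lambda$ has a closed form. For $\oh\ge2$ and real numbers $e_0=0,e_1,\dots,e_{\oh-1}$, the inequality of Fan, Taussky and Todd \cite{ftt} states that
\[
\sum_{j=0}^{\oh-2}(e_{j+1}-e_j)^2\ge4\sin^2\!\Big(\frac{\pi}{4\oh-2}\Big)\sum_{j=0}^{\oh-1}e_j^2,
\]
with the best possible constant. Thus, $\lambda$ is the reciprocal of this constant. The ratio of $\sqrt\lambda$ to the gain bound of \cite{companion} then tends to $2\sqrt2/\pi\approx0.9003$ as $\oh\to\infty$, which is the value observed numerically in \cite{source}.
\end{remark}

\section{Stability Criteria}\label{sec:stab}

Both criteria are statements about the quadratic form
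\[
\Psi(x,e,w)\coloneqq|w|_\cS^2-|x|_\cS^2+q(x-w,e).
\]

\subsection{Model-based}

The following result contains \cite[Theorem 1]{source}.

\begin{theorem}\label{thm:model}
Let $\cS\succ0$ and $\cX,\cY\succeq0$ satisfy
\begin{equation}\label{eq:lmi1}
H_1^\top\diag(\cS,-\cS,\Pi)\,H_1\prec0,
\end{equation}
where
\[
H_1\coloneqq\begin{bmatrix}A+BK&BK\\I&0\\I-A-BK&-BK\\0&I\end{bmatrix}.
\]
Then, there is an $\varepsilon\in(0,1)$ such that \eqref{eq:decay} holds for all solutions of \eqref{eq:sys} and all admissible sequences.
\end{theorem}
\begin{proof}
The quadratic form of \eqref{eq:lmi1} at $(x,e)$ is $\Psi(x,e,w)$ with $w=Ax+BK(x+e)$. Since \eqref{eq:lmi1} is strict, this form is at most $-\varepsilon|x|_\cS^2$ for some $\varepsilon\in(0,1)$. Along any solution, we thus have
\begin{equation}\label{eq:step}
\Psi(x(t),e(t),x(t+1))\le-\varepsilon|x(t)|_\cS^2 .
\end{equation}
Let $t_k<T\le t_{k+1}$ and sum \eqref{eq:step} over $t\in\N_{[t_k,T-1]}$. On the left, the $\cS$-terms telescope, and the $q$-terms have a nonnegative sum by Lemma \ref{lem:interval} with $y_j=y(t_k+j)$. On the right, we keep only the term $t=t_k$. This gives
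\begin{equation}\label{eq:contract}
|x(T)|_\cS^2\le(1-\varepsilon)|x(t_k)|_\cS^2 .
\end{equation}
Applying \eqref{eq:contract} also at the end of each earlier interval yields $|x(T)|_\cS^2\le(1-\varepsilon)^{k+1}|x_0|_\cS^2$. As $T\le(k+1)\oh$, \eqref{eq:decay} follows.
\end{proof}

By \eqref{eq:contract}, $\cS$ is a common Lyapunov matrix for the transition matrices $A^h+\sum_{i=0}^{h-1}A^iBK$, $h\in\N_{[1,\oh]}$.

\subsection{Data-driven}

Suppose now that $A$ and $B$ are unknown and that $N$ transitions of $x(t+1)=Ax(t)+Bu(t)+B_dd(t)$ have been recorded. The matrix $B_d\in\R^{n\times n_d}$ is known, while the noise $d$ is not. Let $Z$ have the columns $(x(t),u(t))$ and let $X^+$ have the columns $x(t+1)$, $t\in\N_{[0,N-1]}$, of this record. The noise is described by a symmetric matrix
\[
P_d=\begin{bmatrix}Q_d&S_d\\S_d^\top&R_d\end{bmatrix},\qquad Q_d\in\R^{N\times N},
\]
through the set
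\[
\mathcal D\coloneqq\big\{D\in\R^{n_d\times N}\bigm|\begin{bmatrix}D&I\end{bmatrix}P_d\begin{bmatrix}D&I\end{bmatrix}^\top\succeq0\big\}.
\]
The models consistent with the data form the set
\[
\Sigma_{AB}\coloneqq\{\Theta\mid X^+=\Theta Z+B_dD\text{ for some }D\in\mathcal D\},
\]
where $\Theta=\begin{bmatrix}A&B\end{bmatrix}$. It contains the true model whenever the actual noise lies in $\mathcal D$. As in \cite{source}, define
\[
P_{AB}\coloneqq FP_dF^\top,\qquad F\coloneqq\begin{bmatrix}-Z&0\\X^+&B_d\end{bmatrix}.
\]

\begin{assumption}\label{ass:data}
It holds that $Q_d\preceq0$, and $P_{AB}$ is invertible.
\end{assumption}

This is implied by \cite[Assumptions 1--3]{source}. The next lemma is all that we need to know about the data.

\begin{lemma}\label{lem:data}
Let Assumption \ref{ass:data} hold. For all $\Theta\in\Sigma_{AB}$ and $z\in\R^{n+m}$, the vector $v=(z,-\Theta z)$ satisfies $v^\top P_{AB}^{-1}v\le0$.
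\end{lemma}
\noindent Appendix \ref{app:data} gives the proof.

With upper left blocks of size $n+m$, write
\[
P_{AB}^{-1}=\begin{bmatrix}\tilde Q&\tilde S\\\tilde S^\top&\tilde R\end{bmatrix},\qquad
\Pi_{AB}\coloneqq\begin{bmatrix}-\tilde Q&\tilde S\\\tilde S^\top&-\tilde R\end{bmatrix}.
\]
We can now prove a result that contains \cite[Theorem 2]{source}.

\begin{theorem}\label{thm:data}
Let Assumption \ref{ass:data} hold, and let $\cS\succ0$ and $\cX,\cY\succeq0$ satisfy
\begin{equation}\label{eq:lmi2}
H_2^\top\diag(\cS,-\cS,\Pi,\Pi_{AB})\,H_2\prec0,
\end{equation}
where
\[
H_2\coloneqq\left[\begin{array}{ccc}0&0&I\\I&0&0\\\hline I&0&-I\\0&I&0\\\hline I&0&0\\K&K&0\\0&0&I\end{array}\right].
\]
Then, there is an $\varepsilon\in(0,1)$ such that \eqref{eq:decay} holds for all $\begin{bmatrix}A&B\end{bmatrix}\in\Sigma_{AB}$, all solutions of \eqref{eq:sys} and all admissible sequences.
\end{theorem}
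\begin{proof}
Put $z=(x,K(x+e))$ and $v=(z,-w)$. The quadratic form of \eqref{eq:lmi2} at $(x,e,w)$ is
\[
\Psi(x,e,w)-v^\top P_{AB}^{-1}v .
\]
By strictness, it is at most $-\varepsilon|x|_\cS^2$ for some $\varepsilon\in(0,1)$ that depends only on \eqref{eq:lmi2}. Along a solution, $w=\begin{bmatrix}A&B\end{bmatrix}z$, so $v^\top P_{AB}^{-1}v\le0$ by Lemma \ref{lem:data}. Hence, \eqref{eq:step} holds, and the summation in the proof of Theorem \ref{thm:model} gives \eqref{eq:decay}.
\end{proof}

\begin{remark}
Lemma \ref{lem:data} is applied at each time separately, and the summation does not involve the model. Theorem \ref{thm:data} therefore remains true if the closed-loop matrices $\begin{bmatrix}A&B\end{bmatrix}$ vary arbitrarily in time within $\Sigma_{AB}$.
\end{remark}

\section{Example}\label{sec:ex}

Consider the scalar system $A=a$, $B=b$, $K=1$ with
\[
a>-1,\qquad b>0,\qquad a+b<1 .
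\]
In \cite{source}, stability on this region is shown for every $\oh$ by a frequency-domain calculation. The form \eqref{eq:q} leads to an explicit solution of \eqref{eq:lmi1}, namely
\[
\cS=1-a-b,\qquad\cY=b,\qquad\cX=\frac{1+a}{1+\lambda}.
\]
Indeed, $w=ax+b(x+e)$ and $y=x-w$ give $\cS x=y+be$, so that
\begin{align*}
\cS(w^2-x^2)&=\cS y^2-2y(y+be),\\
\cY\big((e+y)^2-e^2\big)&=by^2+2bye .
\end{align*}
The two right-hand sides add up to $-(1+a)y^2$, and therefore
\[
\Psi=-(1+a)y^2+\cX(\lambda y^2-e^2)=-\cX(y^2+e^2).
\]
Since $\cS>0$, the map $(x,e)\mapsto(y,e)$ is invertible. Thus, \eqref{eq:lmi1} holds and Theorem \ref{thm:model} applies for every $\oh$.

\begin{thebibliography}{99}

\bibitem{hetel} L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard, and S. I. Niculescu, ``Recent developments on the stability of systems with aperiodic sampling: An overview,'' \emph{Automatica}, vol. 76, 2017.

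\bibitem{mirkin} L. Mirkin, ``Some remarks on the use of time-varying delay to model sample-and-hold circuits,'' \emph{IEEE Trans. Automat. Control}, vol. 52, 2007.

\bibitem{fujioka} H. Fujioka, ``Stability analysis of systems with aperiodic sample-and-hold devices,'' \emph{Automatica}, vol. 45, 2009.

\bibitem{companion} S. Wildhagen, J. Berberich, M. Hertneck, and F. Allg\"ower, ``Data-driven analysis and controller design for discrete-time systems under aperiodic sampling,'' arXiv:2101.00903.

\bibitem{source} S. Wildhagen, J. Berberich, M. Hirche, and F. Allg\"ower, ``Improved stability conditions for systems under aperiodic sampling: model- and data-based analysis,'' arXiv:2103.14353, 2021.

\bibitem{schererIQC} C. W. Scherer, ``Dissipativity and integral quadratic constraints: Tailored computational robustness tests for complex interconnections,'' \emph{IEEE Control Systems Magazine}, vol. 42, 2022 (numbering as cited in \cite{source}).

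\bibitem{waarde} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: non-conservative design via a matrix S-lemma,'' arXiv:2006.00870.

\bibitem{schererLPV} C. W. Scherer, ``LPV control and full block multipliers,'' \emph{Automatica}, vol. 37, 2001.

\bibitem{weiland} C. Scherer and S. Weiland, \emph{Linear Matrix Inequalities in Control}, lecture notes, 2000.

\bibitem{dissip} H. J. van Waarde, M. K. Camlibel, P. Rapisarda, and H. L. Trentelman, ``Data-driven dissipativity analysis: application of the matrix S-lemma,'' arXiv:2109.02090.

\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, pp. 321--351, 1972.

\bibitem{seuret} A. Seuret, ``A novel stability analysis of linear systems under asynchronous samplings,'' \emph{Automatica}, vol. 48, 2012.

\bibitem{wang} X. Wang, J. Berberich, J. Sun, G. Wang, F. Allg\"ower, and J. Chen, ``Model-based and data-driven control of event- and self-triggered discrete-time LTI systems,'' arXiv:2202.08019.

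\bibitem{nagh} P. Naghshtabrizi, J. P. Hespanha, and A. R. Teel, ``Exponential stability of impulsive systems with application to uncertain sampled-data systems,'' \emph{Systems \& Control Letters}, vol. 57, 2008.

\bibitem{liu} K. Liu and E. Fridman, ``Wirtinger's inequality and Lyapunov-based sampled-data stabilization,'' \emph{Automatica}, vol. 48, pp. 102--108, 2012.

\bibitem{seuretfridman} A. Seuret and E. Fridman, ``Wirtinger-like Lyapunov--Krasovskii functionals for discrete-time delay systems,'' \emph{IMA J. Math. Control Inform.}, vol. 35, pp. 861--876, 2018.

\bibitem{bognar} J. Bogn\'ar, \emph{Indefinite Inner Product Spaces}. Springer, 1974.

\bibitem{ftt} K. Fan, O. Taussky, and J. Todd, ``Discrete analogs of inequalities of Wirtinger,'' \emph{Monatsh. Math.}, vol. 59, pp. 73--90, 1955.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:interval}}\label{app:interval}

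Since $e_0=0$ and $e_j+y_j=e_{j+1}$, the $\cY$-terms in \eqref{eq:q} sum to $|e_h|_\cY^2$. For the $\cX$-terms, let $G\in\R^{\oh\times n}$ have the rows $y_j^\top\cX^{1/2}$, $j<h$, followed by zero rows. For $j<h$, row $j$ of $LG$ is $e_j^\top\cX^{1/2}$. Hence,
\[
\sum_{j=0}^{h-1}|e_j|_\cX^2\le\|LG\|_F^2\le\lambda\|G\|_F^2=\lambda\sum_{j=0}^{h-1}|y_j|_\cX^2,
\]
so the $\cX$-terms have a nonnegative sum.

\subsection{Proof of Lemma \ref{lem:data}}\label{app:data}

Write $P\coloneqq P_{AB}$ and $M\coloneqq\begin{bmatrix}\Theta&I\end{bmatrix}^\top$. As $\Theta\in\Sigma_{AB}$, we have $M^\top F=B_d\begin{bmatrix}D&I\end{bmatrix}$ for some $D\in\mathcal D$, and thus $M^\top PM\succeq0$.

Let $p\coloneqq P^{-1}v$, and let $\beta$ consist of the last $n$ entries of $p$. Then, $p-M\beta=(r,0)$ for some $r\in\R^{n+m}$. The upper left block of $P$ is $ZQ_dZ^\top\preceq0$, and $M^\top Pp=M^\top v=0$. Therefore,
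\begin{align*}
0\ge r^\top ZQ_dZ^\top r&=(p-M\beta)^\top P(p-M\beta)\\
&=p^\top Pp+\beta^\top M^\top PM\beta\\
&\ge p^\top Pp=v^\top P^{-1}v .
\end{align*}

\end{document}
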